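# Decoys, Adaptive Designs, and a Stronger Regret Lower Bound for Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard a fixed arm set can make the low-rank matrix bandit problem. For a $d\times d$ parameter of rank $r$, the worst-case regret is known to lie between $\Omega(rd\sqrt T)$ and $\tilde O(\sqrt{rd^3T})$. We construct arm sets on which every algorithm has regret $d^{31/24-o(1)}r^{17/24}\sqrt T$ at polynomial horizons. For $r\ge2$, this holds even when the design constant $B_{\min}(\mathcal A)$ of Jang, Zhang and Jun has its smallest possible order. Hence no algorithm can attain their $d^{5/4}\sqrt T$ guarantee without its singular value factor. The construction uses part of the unknown matrix as a decoy that hides where the signal is. Its analysis rests on a new total variation bound between rank-one and Gaussian matrices under adaptive designs.

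## 1 Introduction and related work

Rewards that come from interactions, between users and products or between drugs and proteins, are often modeled by a low-rank matrix. In the low-rank bandit problem (Jun et al., 2019; Lu et al., 2021), a learner repeatedly picks an arm $A_t$ from a set $\mathcal A\subset\mathbb R^{d\times d}$ and observes $\langle\Theta^*,A_t\rangle$ plus noise. The unknown $\Theta^*$ has rank at most $r$.

Lu et al. (2021) achieve regret $\tilde O(\sqrt{rd^3T})$ on every arm set and conjecture that this is optimal. Their lower bound is $\Omega(rd\sqrt T)$, the regret of a linear bandit with $rd$ parameters. For rank one and ball-shaped arm sets, the smaller rate is attainable (Lattimore and Hao, 2021; Huang et al., 2021). This leads to our first question:

> *Can the geometry of a fixed arm set make a low-rank bandit polynomially harder than a linear bandit with as many parameters?*

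Jang, Zhang and Jun (2024) measure this geometry by an experimental design value $B_{\min}(\mathcal A)\ge d^2$. Their algorithm LPA-ESTR has regret $\tilde O(d^{1/4}\sqrt{B_{\min}(\mathcal A)T}/\lambda_r)$, where $\lambda_r$ is the $r$-th singular value of $\Theta^*$. They leave arm-set-dependent lower bounds as a direction for further work. Our second question concerns the arm sets that their criterion rates best:

> *If $B_{\min}(\mathcal A)=O(d^2)$ and the rank is constant, is regret $\tilde O(d^{5/4}\sqrt T)$ possible without dependence on $\lambda_r$?*

We answer yes to the first question and no to the second, under the normalization of that paper.

**Assumption 1** (arms). Every $A\in\mathcal A$ has operator norm at most 1.

**Assumption 2** (parameter). $\Theta^*$ has nuclear norm at most 1.

| | Regret bound | Exponent of $d$ at constant rank |
|---|---|---|
| LowLOC (Lu et al., 2021) | $\tilde O(\sqrt{rd^3T})$ | $3/2$ |
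| LPA-ESTR (Jang et al., 2024), $B_{\min}=O(d^2)$ | $\tilde O(d^{5/4}\sqrt T/\lambda_r)$ | $5/4$ if $\lambda_r=\Omega(1)$ |
| Lower bound (Lu et al., 2021) | $\Omega(rd\sqrt T)$ | $1$ |
| **Theorems 5.1 and 5.2** | $\Omega(d^{31/24-\varepsilon}r^{17/24}\sqrt T)$ | $31/24-\varepsilon$ |

*Table 1. Bounds for fixed arm sets and unit noise. Here $\varepsilon>0$ is arbitrary.*

We make three contributions.

**First,** we show that an adaptive learner cannot tell a random rank-one matrix from a Gaussian matrix when the norm and partial traces of its information matrix are small (Section 3).

**Second,** we build a rank-one instance with many candidate locations for the signal, each of which is costly to test (Section 4).

**Finally,** we obtain the lower bound for all ranks, and for arm sets with $B_{\min}(\mathcal A)=O(d^2)$ (Section 5). It improves on $rd\sqrt T$ by essentially $(d/r)^{7/24}$. It does not reach the upper bound: a factor $(d/r)^{5/24}$ remains.

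## 2 Preliminaries

**Basic notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten norm and $\|\cdot\|_*$ for the nuclear norm. Throughout, $\eta\in(0,1/10)$ is fixed and $n$ is a sufficiently large integer. Constants in $\lesssim$ may depend on fixed exponents and moment orders, but never on $n$ or $T$.

**Low-rank bandits.** The reward is $Y_t=\langle\Theta^*,A_t\rangle$ plus independent $N(0,1)$ noise. The regret is $\sum_{t\le T}\max_{A\in\mathcal A}\langle\Theta^*,A-A_t\rangle$. Let $\mathrm{Reg}^*(\mathcal A,r,T)$ be the minimax expected regret over all $\Theta^*$ of rank at most $r$ that satisfy Assumption 2.

For a design with second moment matrix $Q$, the criterion $B(Q)$ is the larger of the operator norms of the two partial traces of $Q^{-1}$. It satisfies $B(Q)\le d/\lambda_{\min}(Q)$. Its minimum over designs on $\mathcal A$ is $B_{\min}(\mathcal A)$.

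**Induced matchings.** We use a version of the Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov (2012).

**Lemma 2.1.** For every $N\ge1$ there are an integer $\nu(N)$ with $2N\le\nu(N)\lesssim N^{1+\eta}$ and $N^2$ distinct cells of a $\nu(N)\times\nu(N)$ grid, labeled $(z,a)\in[N]^2$, with the following property. For each $z$, the cells $(z,1),\dots,(z,N)$ lie in distinct rows and columns, and the rectangle on these rows and columns contains no other labeled cell.

We call these $N$ cells *matching $z$*. View the grid as a block matrix. Given rank-one blocks $u_av_a^\top$, put $u_a$ and $v_a$ in the block row and block column of cell $(z,a)$, with zeros elsewhere. The outer product of the two resulting vectors has the given blocks on matching $z$ and vanishes on all other labeled cells.

## 3 When a rank-one matrix looks Gaussian

Let $H$ be a Euclidean space. A deterministic adaptive learner picks $e_1,\dots,e_T$ from a finite subset of $H$ and observes
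$$Y_t=\lambda\langle e_t,\theta+F\rangle+N(0,1).$$
The *floor* $F\sim N(0,\Lambda)$ is drawn once, so repeating an arm does not average it out. Let $\mathbb P_\theta$ be the law of the transcript. The design matrix and the information matrix for $\theta$ are
$$V=\lambda^2\sum_te_te_t^\top,\qquad C=V^{1/2}(I+V^{1/2}\Lambda V^{1/2})^{-1}V^{1/2}\preceq V.$$
We assume that all dimensions, $\|V\|$, and the norms of the linear maps below are $n^{O(1)}$.

**Definition 3.1.** Let $\Pi$ be a linear map from $H$ to square matrices. Write $C=\sum_ta_ta_t^\top$. The *partial traces* of $\Pi$ are
$$L=\sum_t(\Pi a_t)(\Pi a_t)^\top,\qquad R=\sum_t(\Pi a_t)^\top(\Pi a_t).$$
They are linear and monotone in $C$. We call $\Pi$ *subcritical* if $\|L\|,\|R\|\le n^{-c}$ on every transcript, for a fixed $c>0$.

**Theorem 3.2.** Let $\Pi_1,\dots,\Pi_N$ be subcritical, with $N=n^{O(1)}$ and $\sum_a|\Pi_a\delta|^2\le|\delta|^2$ for all $\delta\in H$. Suppose that on every transcript
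$$\|C\|\le\rho,\qquad\sum_a\operatorname{tr}(L_a^3+R_a^3)\le\gamma.$$
Let the vectors $u_a,v_a$ and matrices $G_a$ have independent standard Gaussian entries. For any fixed $\theta_0$, the transcript laws under
$$\theta=\theta_0+\sum_a\Pi_a^\top(u_av_a^\top)\qquad\text{and}\qquad\theta=\theta_0+\sum_a\Pi_a^\top G_a$$
are at total variation distance $\lesssim\sqrt{\rho\gamma}+1/n$.

A floor makes $\rho$ small, but the bandit model has none. The next lemma shows that a rank-one matrix can supply one.

**Lemma 3.3.** Let $\Phi:H\to\mathbb R^{p\times p}$ be an isometry with $\sigma^2\lambda^2T\max_e\|\Phi e\|^2\le n^{-c}$. Run the learner without a floor on $\theta=\theta_0+\sigma\Phi^\top(uv^\top)$, where $u,v$ are standard Gaussian. Let $\Lambda_u$ be the covariance of $\sigma\Phi^\top(uv^\top)$ given $u$. With probability $1-O(1/n)$, the matrix $C$ computed from $V$ and $\Lambda_u$ satisfies
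$$C\preceq2V(I+\sigma^2V)^{-1}.$$

**Comparison with $B(Q)$.** LowPopArt (Jang et al., 2024) succeeds when the inverse information matrix has small partial traces. Theorem 3.2 is a counterpart for lower bounds. It uses the partial traces of the information matrix itself, and it allows full adaptivity. Proofs for this section are in Appendix B.

## 4 A hard rank-one instance

**Parameters.** Set
$$\beta=\lceil n^\eta\rceil,\quad N=n^2,\quad k=n^5,\quad m=k\beta,\quad b=k^2\beta^2,\quad\sigma^2=n^3,\quad p=\nu(N)\,b.$$
Then $2n^{12}\beta^2\le p\lesssim n^{12+4\eta}$. Fix any $\lambda>0$ with $\lambda^2T\le Nk/8$.

**Arms.** The space $H$ is a direct sum of blocks $(z,a)\in[N]^2$. Each block has a *main part* in $\mathbb R^{b\times b}$ and a *tag* in $\mathbb R^{b^2}$. The blocks with a given $z$ form *piece $z$*.

We use a codebook $(x_i,y_i,h_i)\in\mathbb R^b\times\mathbb R^b\times\mathbb R^{b^2}$, $i\le2^m$. An arm $e$ is specified by a piece $z$ and indices $i_1,\dots,i_N$. It equals $(x_{i_a}y_{i_a}^\top,h_{i_a})$ in block $(z,a)$ and is zero outside piece $z$.

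We also use four kinds of linear maps.

- $\Pi_{z,a}$ extracts the main part of block $(z,a)$.
- $\Gamma_0:H\to\mathbb R^{p\times p}$ places that main part in cell $(z,a)$, for all $(z,a)$.
- $\Gamma$ applies an orthogonal map $O$ of $\mathbb R^{Nb^2}$ to the main part of each piece, and then applies $\Gamma_0$. Setting matching $z$ to zero afterwards gives $\Gamma_{-z}$.
- $\Phi:H\to\mathbb R^{p\times p}$ is an isometry. One exists because $2N^2b^2\le p^2$.

**Lemma 4.1.** The codebook, $O$ and $\Phi$ can be chosen so that:

(a) $|x_i|^2,|y_i|^2\in[3/4,5/4]$, $|h_i|=1$, and $|\langle h_i,h_j\rangle|\le3\sqrt m/b$ for $i\ne j$.

(b) If $0\le\omega_i\le k^{-1/2}$ and $\sum_i\omega_i\le k$, the $j$-th largest eigenvalue of $\sum_i\omega_ix_ix_i^\top$ is $\lesssim k^{-1/2}+1/(j\beta)$. The same holds for the $y_i$.

(c) For every polynomial $P$ of degree at most 4 on $\mathbb R^{2b}$, the fraction of the points $\sqrt b(x_i,y_i)$ in $\{P>0\}$ is within $e^{-m/3}$ of the standard Gaussian measure of that set.

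(d) Every arm satisfies $\|\Gamma e\|^2\lesssim1/b$ and $\|\Phi e\|^2\lesssim N/p$.

**Hypotheses.** Independently draw a uniform piece $z$, uniform indices $j_1,\dots,j_N$, and standard Gaussian $u_0,v_0,u_1,v_1\in\mathbb R^p$. Arm $e$ has mean reward $\lambda\langle e,\theta\rangle$, where
$$\theta=\underbrace{\sigma\Phi^\top(u_0v_0^\top)}_{\text{floor}}+\underbrace{\Gamma_{-z}^\top(u_1v_1^\top)}_{\text{decoy}}+\underbrace{\sum_a\Pi_{z,a}^\top(b\,x_{j_a}y_{j_a}^\top)}_{\text{signal}}.$$

Only piece $z$ contains good arms. With the signal alone, a learner could locate this piece from the variance of its rewards. The decoy gives the other pieces essentially the same covariance. The floor hides the difference in higher moments.

This is a rank-one bandit in dimension $4p$. Let $u_1',v_1'$ be the restrictions of $u_1,v_1$ to the block rows and columns of matching $z$. Let $u_2v_2^\top$ carry the signal blocks on matching $z$, as in Section 2, with factors $\sqrt b\,x_{j_a}$ and $\sqrt b\,y_{j_a}$. Put
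$$A(e)=\operatorname{diag}(\sigma\Phi e,\Gamma e,\Gamma e,\Gamma_0e),\qquad\Theta=\lambda\,(u_0;u_1;-u_1';u_2)(v_0;v_1;v_1';v_2)^\top.$$
Lemma 2.1 gives $\langle A(e),\Theta\rangle=\lambda\langle e,\theta\rangle$. Lemma 4.1 gives $\|A(e)\|\le5/4$.

**Theorem 4.2.** There is an event $\mathcal G$ of prior probability $1-o(1)$ on which $\|\Theta\|_*\le7\lambda p$ and all mean rewards lie in $[-2\lambda Nb,2\lambda Nb]$, with positive maximum. Under the prior conditioned on $\mathcal G$, every algorithm has expected regret at least $\lambda NbT/4$.

With $\lambda^2T=Nk/8$, this regret is at least of order $n^{31/2}\sqrt T$, in dimension $n^{12+O(\eta)}$.

## 5 Lower bound

**Theorem 5.1.** For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all $1\le r\le d$ and $T\ge1$, some finite arm set satisfying Assumption 1 has
$$\mathrm{Reg}^*(\mathcal A,r,T)\ge c_\varepsilon d^{-\varepsilon}\min\left\{T/r,\ d^{31/24}r^{17/24}\sqrt T\right\}.$$

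The second term attains the minimum once $T\ge d^{31/12}r^{41/12}$, and in particular when $T\ge d^6$. At rank one, regret is nearly linear up to time $d^{31/12}$.

**Theorem 5.2.** For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. For all $2\le r\le d$ and $T\ge C_\varepsilon d^{16}$, some finite arm set satisfying Assumption 1 has
$$B_{\min}(\mathcal A)\le256d^2\qquad\text{and}\qquad\mathrm{Reg}^*(\mathcal A,r,T)\ge c_\varepsilon d^{31/24-\varepsilon}r^{17/24}\sqrt T.$$

**Remark 1.** For $T\ge C_\varepsilon d^7$, Theorem 5.1 also holds when arms and parameters lie in the unit Frobenius ball. Our parameters have $\|\Theta^*\|_*\lesssim d^3/\sqrt T$, so we can divide the arms by $\sqrt d$ and multiply $\Theta^*$ by $\sqrt d$.

**Comparison with prior work.** The lower bound of Lu et al. (2021) embeds a linear space in the rank-$r$ matrices. Such a space has dimension at most $rd$, so that method stops at $rd\sqrt T$. The lower bound of Jang et al. (2024) tests two hypotheses and has order $T^{2/3}$ in a data-poor regime. Since $31/24>5/4$, Theorem 5.2 shows that the factor $1/\lambda_r$ in their LPA-ESTR bound cannot be dropped, even at rank two and with unlimited computation.

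## 6 Conclusion

A fixed arm set can make a low-rank bandit polynomially harder than its parameter count suggests. Excellent exploratory arms do not prevent this. At constant rank, the worst-case exponent of $d$ lies between $31/24$ and $3/2$. We do not claim that $31/24$ is sharp, and the conjecture of Lu et al. remains open.

Our arm sets are exponentially large. This is unavoidable, because linear bandit algorithms achieve $\tilde O(d\sqrt{T\log|\mathcal A|})$. Our arms also have high rank, so the theorems do not cover bilinear arm sets.

# Appendix

## A Additional related work

**Other arm models.** Jang et al. (2021) obtain regret $\tilde O(\sqrt{d^3T})$ for bilinear arms. Blanchard et al. (2026) treat adversarial bandit PCA on the sphere. Liu et al. (2026) prove an $\Omega(\sqrt{rdT})$ bound for fresh i.i.d. menus of fixed size. Kacham and Woodruff (2023) bound the number of rounds needed for adaptive matrix sensing with unrestricted measurements.

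**Borrowed techniques.** The parallelogram argument for Lemma 2.1 follows Alon et al. (2012), in the line of work of Behrend, Ruzsa and Szemerédi, and Fox and Loh. Appendix B uses Gaussian interpolation, Stein's identity and the complex representation of Hermite polynomials, all of which are classical. Lemma C.1 is a soft covering argument in the sense of Wyner (1975). The sum over independent copies in Appendix D follows the multi-task lower bound for sparse bandits (Lattimore and Szepesvári, 2020, Chapter 24).

## B Proofs of Section 3

### B.1 The complex score

Let $\mathbf A$ have rows $\lambda e_t^\top$, and let $DD^\top$ be the Cholesky factorization of $I+\mathbf A\Lambda\mathbf A^\top$. The arms are functions of the reward vector $Y$. Integrating out $F$ therefore shows that $Y$ has the density of $N(\mathbf A\theta,DD^\top)$, evaluated with $\mathbf A=\mathbf A(Y)$.

Row $a_t$ of $D^{-1}\mathbf A$ is determined before $Y_t$ is seen, and $C=\sum_ta_ta_t^\top$. In particular, $C$ increases with time. Under $\mathbb P_\theta$, the entries $\xi_t$ of $D^{-1}(Y-\mathbf A\theta)$ are independent standard Gaussians.

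Take further independent standard Gaussians $\xi_t'$, with expectation $\mathbb E'$. Define
$$\psi=\sum_t\xi_ta_t,\qquad\Psi=\sum_t(\xi_t+i\xi_t')a_t.$$
Inner products and transposes are extended without complex conjugation. Then
$$\frac{d\mathbb P_{\theta+\delta}}{d\mathbb P_\theta}=\exp\Big(\langle\psi,\delta\rangle-\tfrac12\langle\delta,C\delta\rangle\Big)=\mathbb E'e^{\langle\Psi,\delta\rangle}.\tag{1}$$
Hence $\mathbb E_\theta[\varphi P(\Psi)]=P(\nabla_\theta)\mathbb E_\theta\varphi$ for every polynomial $P$ and bounded function $\varphi$ of the transcript. These derivatives are bounded because $C$ is bounded. We need three facts.

**Integration by parts.** Let $\theta=\theta_0+\Pi^\top(uv^\top)$ with $u,v$ standard Gaussian, and put $M=\Pi\Psi$. For a polynomial $P(u,v,\Psi)$, apply Gaussian integration by parts to $P(u,v,\nabla_\theta)\mathbb E_\theta\varphi$. This gives
$$\mathbb E[\varphi\,u_jP]=\mathbb E\big[\varphi\,(\partial_{u_j}P+(Mv)_jP)\big].\tag{2}$$
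The derivative acts only on the explicit argument $u$. The same identity holds for $v$, with $M^\top u$ in place of $Mv$.

**Variance.** If $\|C\|\le\rho$, $|\varphi|\le1$, and $P$ is a real polynomial with $P(0)=0$, then
$$|\mathbb E[\varphi P(\Psi)]|^2\le\rho\,\mathbb E|\nabla P(\Psi)|^2.\tag{3}$$
To prove this, fix $\theta$ and let $\mathcal F_t$ be the history. We have $\mathbb E(\xi+i\xi')^j=0$ for $j\ge1$. Thus the martingale $W_t=\mathbb E[P(\Psi)\mid\mathcal F_t]$ equals $\mathbb E'P(\Psi_t)$, where $\Psi_t$ is the partial sum, and $W_0=0$. The same reasoning applied to $\nabla P$ gives
$$\partial_{\xi_t}W_t=\mathbb E[\langle a_t,\nabla P(\Psi)\rangle\mid\mathcal F_t].$$
The Gaussian Poincaré inequality and Jensen's inequality yield $\mathbb E(W_t-W_{t-1})^2\le\mathbb E|\langle a_t,\nabla P(\Psi)\rangle|^2$. Summing over $t$ proves (3).

**Moments.** The noncommutative Burkholder inequality (Junge and Xu, 2003) states that matrix martingale differences $d_t$ satisfy, for fixed $q\ge2$,
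$$\mathbb E\Big\|\sum d_t\Big\|_q^q\lesssim\mathbb E\operatorname{tr}\Big(\sum\mathbb E_{t-1}d_td_t^*\Big)^{q/2}+\mathbb E\operatorname{tr}\Big(\sum\mathbb E_{t-1}d_t^*d_t\Big)^{q/2}+\sum\mathbb E\|d_t\|_q^q.$$
Apply it to $M$ and to its vectorization. Since $\sum_t\|\Pi a_t\|_q^q\le\operatorname{tr}L^{q/2}$, we get
$$\mathbb E\|M\|_q^q\lesssim\mathbb E\operatorname{tr}(L^{q/2}+R^{q/2}),\qquad\mathbb E|M|^q\lesssim\mathbb E(\operatorname{tr}L)^{q/2}.\tag{4}$$
For subcritical $\Pi$, the probability that $\|M\|>n^{-c/4}$ is therefore smaller than every inverse power of $n$.

### B.2 Proof of Theorem 3.2

Interpolate by
$$\theta(s)=\theta_0+\sum_a\Pi_a^\top\big(\sqrt s\,u_av_a^\top+\sqrt{1-s}\,G_a\big).$$
Write $M_a=\Pi_a\Psi$ and fix $|\varphi|\le1$. Differentiating in $s$ and integrating by parts in $G_a$ gives
$$2\frac d{ds}\mathbb E\varphi=\sum_a\mathbb E\big[\varphi\big(s^{-1/2}u_a^\top M_av_a-\operatorname{tr}M_a^\top M_a\big)\big].$$

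Drop the index $a$ for a moment. If the entries of $B$ are polynomials in $\Psi$, applying (2) first to $u$ and then to $v$ gives
$$\mathbb E[\varphi\,u^\top Bv]=\sqrt s\,\mathbb E[\varphi\operatorname{tr}M^\top B]+s\,\mathbb E[\varphi\,u^\top MM^\top Bv].$$
Iterate $J$ times, starting from $B=M$. The first trace cancels, leaving
$$2\frac d{ds}\mathbb E\varphi=\mathbb E[\varphi P(\Psi)]+s^{J-1/2}\sum_a\mathbb E[\varphi\,u_a^\top(M_aM_a^\top)^JM_av_a],$$
where $P=\sum_a\sum_{j=2}^Js^{j-1}\operatorname{tr}(M_a^\top M_a)^j$.

For a large constant $J$, the last sum is $O(1/n)$ by (4) and subcriticality. The contraction assumption, Hölder's inequality and (4) give
$$\mathbb E|\nabla P(\Psi)|^2\lesssim\sum_a\sum_{j=2}^J\mathbb E\|M_a\|_{4j-2}^{4j-2}\lesssim\mathbb E\sum_a\operatorname{tr}(L_a^3+R_a^3)\le\gamma.$$
Apply (3) and integrate over $s$. ∎

### B.3 Quadratic statistics chosen from the transcript

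**Lemma B.1.** Let $\theta=\theta_0+\Pi^\top(uv^\top)$, where $\Pi$ is subcritical and $\zeta=(u,v)$ is standard Gaussian. Let $S$ be a transcript-dependent linear map between spaces of real matrices, with dimensions and norm $n^{O(1)}$. For each fixed even $q$,
$$\mathbb E\|S(\zeta\zeta^\top-I)\|_q^q\lesssim\mathbb E\|S(gg'^\top)\|_q^q+\mathbb E\sup_\Delta\|S(\Delta)\|_q^q+n^{-q}.$$
Here $g,g'$ are fresh independent standard Gaussian vectors. The supremum is over $\|\Delta\|\le n^{-c/4}$ and $|\Delta|\le|M|$.

*Proof.* For every polynomial $P$,
$$\mathbb E[\varphi P(u,v,\Psi)]=\mathbb E[\varphi P(g+Mv,v,\Psi)].$$
Indeed, both sides obey the recursion (2), and they agree on polynomials without $u$. Likewise, we may replace $v$ by $g'+M^\top u$.

Alternate these substitutions $J$ times each, always with fresh Gaussians. They replace $\zeta$ by $K\bar g$ plus a remainder, where $\bar g$ collects the fresh Gaussians. The matrix $K-(I,0,\dots,0)$ has $O(J)$ blocks, each zero or a nonempty product of $M$ and $M^\top$. When $\|M\|\le1$, the remainder has norm at most $2\|M\|^{2J-1}|u|$.

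Apply this to $\|S(\zeta\zeta^\top-I)\|_q^q$, which is a polynomial in $\zeta$ with bounded transcript-dependent coefficients. At a complex argument, Hölder's inequality bounds its modulus by the same Schatten norm. All quantities have polynomially bounded moments. For a large constant $J$, we may thus restrict to $\|M\|\le n^{-c/4}$ and drop the remainder, at a cost of a constant factor and $O(n^{-q})$.

Now write
$$K\bar g\bar g^\top K^\top-I=K(\bar g\bar g^\top-I)K^\top+(KK^\top-I).$$
The last term has operator norm $\lesssim\|M\|$ and Frobenius norm $\lesssim|M|$. Its real and imaginary parts are covered by the supremum.

For the first term, Jensen's inequality lets us replace $I$ by $\bar g'\bar g'^\top$. Rotating the pair $(\bar g,\bar g')$ by $45^\circ$ bounds the resulting moment by a constant times that of $S(K\bar g\bar g'^\top K^\top)$. The real and imaginary parts of $K\bar g$ have conditional covariance $\preceq O(1)I$. Add independent Gaussians to make these covariances multiples of $I$, and apply Jensen's inequality once more. ∎

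### B.4 Proof of Lemma 3.3

Here $C=V$, and both partial traces of $\sigma\Phi$ have norm at most $\tau=n^{-c}$. Let $W=(\sigma^2V)^{1/2}(I+\sigma^2V)^{-1/2}$. Let $Z_s$ be the images under $\Phi W$ of an orthonormal basis of $H$. Since $W^2\preceq\sigma^2V$ and $W^2\preceq I$,
$$\Big\|\sum Z_sZ_s^\top\Big\|,\ \Big\|\sum Z_s^\top Z_s\Big\|\le\tau,\qquad\Big|\sum c_sZ_s\Big|\le|c|.$$
Define $S(\Xi)_{ss'}=\operatorname{tr}(Z_s^\top\Xi_{uu}Z_{s'})$, where $\Xi_{uu}$ is the upper left block. Then
$$S(\zeta\zeta^\top-I)=W(\Lambda_u/\sigma^2-I)W,\qquad\|S(\Delta)\|\le\|\Delta\|.$$

The matrix $S(gg'^\top)$ is a decoupled Gaussian chaos with coefficients $(Z_sZ_{s'}^\top)_{ij}$. We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; see also Bandeira et al., 2024). It bounds the $q$-th Schatten moment, up to a constant, by those of the four flattenings that keep $s$ as a row index and $s'$ as a column index. Their operator norms are bounded as follows.

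- For $(s,i\mid s',j)$, the norm is $\|\sum Z_s^\top Z_s\|\le\tau$.
- For $(s,j\mid s',i)$, Cauchy–Schwarz gives $\sum_{s,s'}\langle Z_s^\top c'_{s'},Z_{s'}^\top c_s\rangle\le\tau|c||c'|$ for any families of vectors $c,c'$.
- For $(s\mid s',i,j)$, we have $\sum_{s'}|(\sum_sc_sZ_s)Z_{s'}^\top|^2\le\tau|c|^2$. The fourth flattening is symmetric to this one.

Lemma B.1 with large $q$ and Markov's inequality give $\|W(\Lambda_u/\sigma^2-I)W\|\le1/2$ with probability $1-O(1/n)$. Conjugating by $(I+\sigma^2V)^{1/2}$ yields
$$I+V^{1/2}\Lambda_uV^{1/2}\succeq\tfrac12(I+\sigma^2V).$$
Inverting and conjugating by $V^{1/2}$ proves the claim. ∎

## C Proofs of Sections 2 and 4

### C.1 Proof of Lemma 2.1

Let $\ell=\lceil2/\eta\rceil+2$, and index rows and columns by $[q]^\ell$. Some value $\varrho$ of $|x-y|^2$ is taken by at least $q^{2\ell-2}/\ell$ pairs $(x,y)$. Group these pairs by $z=x+y$. Each group is a matching.

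If $x$ is a row and $y$ is a column of group $z$, then $|2x-z|^2=|2y-z|^2=\varrho$. The parallelogram law gives $|x-y|^2+|x+y-z|^2=\varrho$. So $(x,y)$ is one of our pairs only if it belongs to group $z$.

There are at most $(2q)^\ell$ groups, each of size at most $q^\ell$. Groups smaller than $q^{\ell-2}/(2^{\ell+1}\ell)$ contain at most half of the pairs, so at least $q^{\ell-2}/(2\ell)$ groups reach that size. Take the least $q$ with $q^{\ell-2}\ge2^{\ell+1}\ell N$, set $\nu(N)=q^\ell$, and discard surplus pairs. ∎

### C.2 Proof of Lemma 4.1

Independently draw $x_i,y_i\sim N(0,I/b)$, uniform $h_i\in\{\pm1/b\}^{b^2}$, and Haar distributed $O$ and $\Phi$. Each property holds with probability $1-o(1)$.

(a) Use chi-square concentration and Hoeffding's inequality, with a union bound and $b\gg m$.

(b) Let $j_0=\lceil k^{3/2}\rceil\le b$. The vector $\omega$ is dominated by a convex combination of vectors $k^{-1/2}\mathbf 1_J$ with $|J|=j_0$. The sum of the top $j$ eigenvalues is convex and monotone, so it suffices to treat these.

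For $\sum_{i\in J}x_ix_i^\top$, the square root of that sum is a $b^{-1/2}$-Lipschitz function of standard Gaussians, with mean at most $2\sqrt j$. It exceeds $2\sqrt j+2\sqrt{j_0m/b}$ with probability at most $e^{-2j_0m}$. Take a union bound over $J$ and $j$. The top $j$ eigenvalues of $\sum\omega_ix_ix_i^\top$ then sum to $O(jk^{-1/2}+1/\beta)$, which implies (b).

(c) The sets $\{P>0\}$ have VC dimension $O(b^4)$. The expected uniform deviation is thus $O(b^22^{-m/2})=o(e^{-m/3})$.

(d) Each arm has $|e|^2\le3N$. By concentration on the sphere, a fixed block of $\Gamma e$ has norm $\lesssim|e|/\sqrt{Nb}$ except with probability $e^{-b}$. Likewise, $\|\Phi e\|\lesssim|e|/\sqrt p$ except with probability $e^{-p}$. There are $N2^{Nm}$ arms, and $Nm\ll b$. Finally, $\Gamma e$ is supported on a matching, so its norm is its largest block norm. ∎

### C.3 A codeword looks Gaussian

**Lemma C.1.** In the setting of Section 3, suppose $\Pi=\Pi_{z,a}$ is subcritical, and that $\|C\|\le1$ and $\operatorname{tr}L\lesssim k$ on every transcript. Let $\theta=\theta_0+X$ with $X=\Pi^\top(uv^\top)$. The transcript laws for standard Gaussian $\zeta=(u,v)$ and for a uniform codeword $\zeta=\sqrt b(x_i,y_i)$ are at total variation distance $O(n^{-3})$.

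*Proof.* Let $f(\zeta)=d\mathbb P_{\theta_0+X}/d\mathbb P_{\theta_0}$. By (1), $\log f$ is a polynomial of degree at most 4 in $\zeta$. Let $Z$ and $Z'$ be the averages of $f$ over the Gaussian law and over the codebook.

Integrating Lemma 4.1(c) over level sets shows that the two averages of $\min(f/Z,e^{m/4})$ differ by at most $e^{-m/12}$. Also, $f/Z$ is the posterior density relative to the Gaussian prior. With all probabilities taken in the Gaussian model, the distance is therefore
$$\mathbb E(1-Z'/Z)_+\le\mathbb P\big(f(\zeta)>e^{m/4}Z\big)+e^{-m/12}.$$
Since $\mathbb P(Z<e^{-m/8})\le e^{-m/8}$, it remains to bound the probability that $\log f(\zeta)>m/8$. By (1),
$$\log f(\zeta)=\big(\langle\psi,X\rangle-\tfrac12\langle X,CX\rangle\big)+\langle X,CX\rangle.$$
The exponential of the first term has mean 1, so that term exceeds $m/16$ with probability at most $e^{-m/16}$.

For the second term, apply Lemma B.1 to $S(\Xi)=C^{1/2}\Pi^\top\Xi_{uv}$, where $\Xi_{uv}$ is the upper right block. Given the transcript, $S(gg'^\top)$ has second moment $\operatorname{tr}L$. Also, $|S(\Delta)|\le|M|$. Gaussian hypercontractivity and (4) give $\mathbb E\langle X,CX\rangle^{q/2}\lesssim k^{q/2}$. As $m=k\beta$, Markov's inequality with large $q$ gives $\mathbb P(\langle X,CX\rangle>m/16)=O(n^{-3})$. ∎

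### C.4 Proof of Theorem 4.2

Conditioning on its random seed, we may assume that the learner is deterministic. Let $P_z$ be the model of Section 4 given $z$. Let $P_0$ be the null model
$$\theta=\sigma\Phi^\top(u_0v_0^\top)+\Gamma^\top(u_1v_1^\top),$$
which has a decoy in every piece. Let $E_z$ be the event that piece $z$ is pulled more than $8T/N$ times. Fewer than $N/8$ of these events can occur together, so
$$\frac1N\sum_zP_0(E_z)\le\frac18.\tag{5}$$
We show that $P_z(E_z)\le P_0(E_z)+o(1)$, uniformly in $z$.

**Step 1: The information matrix is regular.** Fix $z$. Freeze the learner just before the pull that would make $E_z$ occur, meaning that it plays the zero vector from then on. Then $E_z$ becomes the event of freezing, and its probability is unchanged.

We have $\sigma^2\lambda^2T\max_e\|\Phi e\|^2\lesssim n^{12}/p\lesssim\beta^{-2}$. Apply Lemma 3.3 conditionally on the decoy and the signal. Under both $P_z$ and $P_0$, the matrix $C$ computed with $\Lambda_{u_0}$ satisfies $C\preceq2V(I+\sigma^2V)^{-1}$ with probability $1-O(1/n)$. We claim that this implies
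$$\|C\|\le2n^{-3},\qquad\|L_a\|\lesssim1/\beta,\qquad\operatorname{tr}L_a\lesssim k,\qquad\operatorname{tr}L_a^3\lesssim1,\tag{6}$$
and the same bounds for $R_a$. Here $L_a,R_a$ are the partial traces of $\Pi_{z,a}$.

The first bound is immediate. For the others, fix $a$. Let $w_i$ be $\lambda^2$ times the number of pulls that use codeword $i$ in block $(z,a)$. Freezing ensures $\sum w_i\le k$. So the set $J=\{i:w_i>k^{-1/2}\}$ has at most $k^{3/2}$ elements.

Take $\delta$ supported on the main part of this block, and put $c_i=\langle x_iy_i^\top,\delta\rangle$. We use the identity
$$\langle\delta,V(I+\sigma^2V)^{-1}\delta\rangle=\min_{\delta'}\big\{\langle\delta-\delta',V(\delta-\delta')\rangle+|\delta'|^2/\sigma^2\big\}.$$
Choose $\delta'=\sum_{j\in J}c_jh_j$ in the tag of the block. An arm that uses codeword $i$ there satisfies
$$\langle e,\delta-\delta'\rangle=c_i\mathbf 1\{i\notin J\}-\sum_{j\in J\setminus\{i\}}c_j\langle h_i,h_j\rangle.$$
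By Lemma 4.1(a), the square of the last sum is at most $9mb^{-2}|J|\sum_Jc_j^2\lesssim k^{-3/2}\sum_Jc_j^2$. Similarly, $|\delta'|^2\lesssim\sum_Jc_j^2$. Since $\sigma^{-2}\le k^{-1/2}$, we obtain
$$\langle\delta,C\delta\rangle\lesssim\sum_i\omega_ic_i^2,\qquad\omega_i=\min(w_i,k^{-1/2}).$$
Taking partial traces gives $L_a\preceq O(1)\sum\omega_ix_ix_i^\top$. Hence $\operatorname{tr}L_a\lesssim k$. Lemma 4.1(b) gives $\|L_a\|\lesssim1/\beta$ and
$$\operatorname{tr}L_a^3\lesssim k^{-1}\operatorname{tr}L_a+\sum_j(j\beta)^{-2}\lesssim1.$$
The argument for $R_a$ is identical.

**Step 2: The signal piece looks like the others.** Condition on $u_0$, so that the floor is Gaussian with covariance $\Lambda_{u_0}$. Also freeze the learner just before any pull that would violate (6). Since $C$ increases with time and the quantities in (6) are monotone in $C$, this changes the transcript with probability $O(1/n)$ under $P_z$ and $P_0$.

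For the modified learner, (6) holds on every transcript. We now pass from $P_z$ to $P_0$ by four replacements. Each time, we condition on the terms that we are not replacing, other than the floor.

1. Replace the $N$ signal blocks, one at a time, by products $u_av_a^\top$ of independent Gaussian vectors. By Lemma C.1, the cost in total variation is $O(Nn^{-3})$.
2. Replace these products by Gaussian matrices. Theorem 3.2 applies with $\rho=2n^{-3}$ and $\gamma\lesssim N$. The cost is $O(n^{-1/2})$.
3. Replace $\Gamma_{-z}^\top(u_1v_1^\top)$ by $\Gamma_{-z}^\top G$. By $C\preceq V$ and Lemma 4.1(d), the partial traces of $\Gamma_{-z}$ have norm $\lesssim Nk/b=n^{-3}\beta^{-2}$ and trace $\lesssim N^2k=n^9$. So Theorem 3.2 applies with $\gamma\lesssim n^3\beta^{-4}$. The cost is $O(\beta^{-2})$.
4. Apart from the floor, the parameter is now standard Gaussian on all main coordinates. It therefore has the law of $\Gamma^\top G$. Replace it by $\Gamma^\top(u_1v_1^\top)$, at cost $O(\beta^{-2})$ as in the previous item.

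We have arrived at $P_0$. Averaging over $u_0$ and using (5) gives
$$\frac1N\sum_zP_z(E_z)\le\frac18+o(1).$$

**Step 3: Missing the signal piece causes regret.** Let $\mathcal G$ be the event that

- $|u_0|^2,|v_0|^2,|u_1|^2,|v_1|^2\le2p$, and
- for every arm $e$, the floor and decoy together contribute at most $Nb/10$ in absolute value to $\langle e,\theta\rangle$.

Given $z$ and such $u_0,u_1$, this contribution is a centered Gaussian with variance $\lesssim\sigma^2N+p/b\lesssim n^5$, by Lemma 4.1(d). With high probability, its maximum over all arms is $\lesssim\sqrt{n^5Nm}=o(Nb)$. So $\mathcal G$ has probability $1-o(1)$.

On $\mathcal G$, the stated bounds on $\|\Theta\|_*$ and the rewards follow from Lemma 4.1(a). The arm $(z;j_1,\dots,j_N)$ has mean reward at least $(9/16-1/10)\lambda Nb$. Every arm outside piece $z$ has mean reward at most $\lambda Nb/10$, so it costs at least $\lambda Nb/3$. The expected regret given $\mathcal G$ is at least
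$$\Big(\frac78-o(1)\Big)\Big(1-\frac8N\Big)\frac{\lambda NbT}3\ge\frac{\lambda NbT}4.\qquad∎$$

## D Proofs of the lower bounds

For bounded $d$, both theorems follow from the usual two-point argument. Take the signed permutation matrices as arms and $\Theta^*=\pm T^{-1/2}E_{11}$, where $E_{ij}$ denotes a matrix unit. We therefore assume that $d$ is large, and take $\eta$ to be a small multiple of $\varepsilon$.

### D.1 Proof of Theorem 5.1

Let $r_0=\lceil rd^{-2\eta}\rceil$, and let $n$ be the largest integer with $4p\,\nu(r_0)\le d$. Since $\nu(r_0)\lesssim d^{1-\eta}$, the integer $n$ tends to infinity with $d$. Moreover, $n^{12}\gtrsim d^{1-O(\eta)}/r$. Set
$$\lambda=\min\Big\{\sqrt{Nk/(8T)},\ 1/(14r_0^3p)\Big\}.$$

Apply Lemma 2.1 with $r_0$ in place of $N$ and with blocks of size $4p$. Pad with zeros to dimension $d$. Assign to each of the $r_0^2$ cells an independent parameter from the conditioned prior of Theorem 4.2.

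An arm has an arbitrary matrix $A(e)/(2r_0)$ in each cell. It is a sum of $r_0$ block matchings, so its operator norm is at most 1.

For each matching, combine the $r_0$ cell parameters into one rank-one matrix as in Section 2. Let $\Theta^*$ be $2r_0$ times the sum of these matrices. Then $\operatorname{rank}\Theta^*\le r_0\le r$ and $\|\Theta^*\|_*\le14r_0^3\lambda p\le1$.

The mean reward is the sum of the cell rewards, and the regret is the sum of the cell regrets. Given the parameters of the other cells, any algorithm induces a learner for a single cell. Theorem 4.2 therefore bounds the expected regret below by
$$\mathcal R=\frac{r_0^2\lambda NbT}4\gtrsim\min\Big\{r_0^2n^{31/2}\sqrt T,\ \frac{NT}{r_0\,\nu(N)}\Big\}.$$
The right side is $\gtrsim d^{-O(\eta)}\min\{r^2(d/r)^{31/24}\sqrt T,\ T/r\}$. ∎

### D.2 Proof of Theorem 5.2

Start from the preceding instance for dimension $d-1$ and rank $r-1$, with parameter $\Theta$ and bound $\mathcal R$. Since $Nk\le Nb\le p\le d/r_0$,
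$$\|\Theta\|_*\lesssim d^3/\sqrt T,\qquad\mathcal R\le d^2\sqrt T.$$
Each of its arms costs at most $16\mathcal R/T$ per pull. For large $C_\varepsilon$, we have $\|\Theta\|_*\le1/2$ and $16\mathcal R/T\le3/16$.

Set $\Theta^*=\operatorname{diag}(\Theta,-1/2)$ and pad the old arms with zeros. Add the arms $E_{dd}/2+U/16$ for all signed permutation matrices $U$. The uniform design on the new arms has $Q\succeq I/(256d)$, so $B_{\min}(\mathcal A)\le256d^2$. Each new arm has mean reward at most $-3/16$, while the best arm has positive mean reward.

Suppose that some algorithm has expected regret at most $\mathcal R/4$ under this prior. It then makes at most $2\mathcal R$ pulls of new arms in expectation. Simulate it on the old problem as follows. When it asks for a new arm, play any old arm, and return a reward generated as if $\Theta=0$.

By the chain rule, the KL divergence from the true to the simulated joint law of parameter and transcript is at most
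$$2\mathcal R\sup\|\Theta\|_*^2\lesssim d^8/\sqrt T.$$
For large $C_\varepsilon$, Pinsker's inequality bounds the total variation distance by $1/64$.

Charge each old arm its regret and each new arm $16\mathcal R/T$. The total charge lies in $[0,16\mathcal R]$. It is at most the regret in the true run and at least the regret in the simulation. So the simulation has expected regret at most $\mathcal R/4+16\mathcal R/64<\mathcal R$, which contradicts Appendix D.1. Hence $\mathrm{Reg}^*(\mathcal A,r,T)\ge\mathcal R/4$. ∎
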